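# Does Offline Decision Making Need Stochastic Policies?

Claude

*Autonomous unpublished manuscript*

## Single-Arm Guarantees in Data-Starved Bandits via Impartial Shortlists

**Abstract.** Must an agent that has seen each of $d$ arms once spread its bet over many of them? Zhang, Zhai and Zanette (2024) showed that a stochastic policy can compete with a trust region around the behavior policy at a cost that can be far below the $\sqrt{\log d}$ paid by the lower confidence bound algorithm. We show that the need for mixing depends on the joint law of the noise.

For independent sub-Gaussian noise, a rule that uses no randomness and returns a single arm is minimax optimal among all rules, up to an additive constant, at every radius. It also certifies its arm with a bound of PAC-Bayes type. If the noise is only sub-Gaussian as a vector, every such rule can be made to perform $\Omega(\sqrt{\log d})$ worse than the behavior policy. In that model, mixing on the order of $\log d$ arms is necessary and sufficient to remove the loss.

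## 1 Introduction

The standard method for offline bandits is the Lower Confidence Bound (LCB) algorithm (Rashidinejad et al., 2021). With one sample from each of $d$ arms and unit noise, its union bound costs $\sqrt{2\log d}$.

Zhang, Zhai and Zanette (2024) avoid this cost by optimizing over stochastic policies. Their algorithm, TRUST, competes with every policy within Euclidean distance $\varepsilon$ of the uniform one. Apart from a confidence term, its suboptimality is at most of order

$$B(\varepsilon):=\sqrt{2\log(1+d\varepsilon^2)}.$$

This is a constant when the comparator is uniform on a constant fraction of the arms. They attribute the gain to the use of stochastic policies.

Their comparison, however, is with LCB and the greedy rule. It leaves open whether *some other* deterministic rule could do as well. If the learner may toss coins, it can sample one arm from TRUST's policy. The question is whether randomness is needed at any stage.

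We answer this question for two noise models. The table gives the minimax regret against the trust region.

| Output of the rule | Independent sub-Gaussian noise | Sub-Gaussian noise vector |
|---|---|---|
| Any stochastic policy | $B(\varepsilon)\pm O(1)$ | $B(\varepsilon)\pm O(1)$ |
| A mixture of at most $m$ arms | $B(\varepsilon)\pm O(1)$ | $\Theta\big(B(\varepsilon)+\sqrt{(\log d)/m}\big)\pm O(1)$ |
| One arm, chosen deterministically | $B(\varepsilon)\pm O(1)$ | $\Theta(\sqrt{\log d})\pm O(1)$ |

Under independence, the worst-case advantage of stochastic policies is therefore at most a constant multiple of the noise level. Without independence it is unbounded. Three ideas lead to these results:

- A deterministic rule can imitate a random subsample of the arms through an **impartial shortlist**, in which each arm's membership depends only on the other arms' observations.
- A **cycle lemma** argument gives such a list that has at most $1+d/k$ members and always contains one of the $k$ empirically best arms.
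- Under dependence, an adversary can **lower the mean of whichever arm gets selected**, and hide the change in Gaussian directions that the learner does not observe.

## 2 Additional related work

Xiao et al. (2021) show that confidence-adjusted index rules are minimax optimal against the best arm. Ji et al. (2026) determine near-optimal rates for offline bandits with a KL-regularized objective. Our objective is unregularized, and we restrict the support of the output.

Bounds involving a KL divergence to a prior go back to PAC-Bayes theory (McAllester, 2003), where they apply to randomized predictors. The closest statistical result is Proposition 2 of Blanchard and Fleuret (2006). It implies that drawing an arm uniformly from a data-dependent set of size $k$ inflates error probabilities by at most $d/k$, under any dependence. Our Lemma 4.2 obtains the factor $1+d/k$ without the draw.

Work on the winner's curse corrects inference for the empirically best arm (Andrews et al., 2024; Zrnic and Fithian, 2024), or randomizes the selection (Bakshi et al., 2026). Classical purification theorems remove randomization for finite families of atomless distributions (Dvoretzky et al., 1951). Our classes are nonparametric and include discrete and noiseless rewards.

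The idea of replacing a participant's coin by a function of the other participants' values comes from hat puzzles and the derandomization of auctions (Aggarwal et al., 2011; Ben-Zwi et al., 2015). In particular, Aggarwal et al. give a deterministic substitute for tossing one fair coin per bidder. The word "impartial" is borrowed from Holzman and Moulin (2013). Our selector is a form of the cycle lemma (Dvoretzky and Motzkin, 1947) and is related to the bracket matching of Greene and Kleitman (1976). Our main lower bound uses the second-moment method for Gaussian mixtures (Ingster and Suslina, 2003).

## 3 Data-Starved Bandits with Sparse Policies

**Notation.** We write $[d]=\{1,\dots,d\}$ with $d\ge2$, and $u$ for the uniform distribution on $[d]$. Ties between arms are broken in favor of the smaller index. The constants $c,C>0$ are universal.

### 3.1 Noise models and rules

The learner observes $\widehat r=r+\eta$, where $r\in\mathbb R^d$ is the unknown vector of mean rewards. The law of $\eta$ is also unknown, but belongs to one of two classes.

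- **Independent noise.** The coordinates are independent, and $\mathbb Ee^{\gamma\eta_i}\le e^{\gamma^2s_i^2/2}$ for all $\gamma\in\mathbb R$.
- **Jointly sub-Gaussian noise.** We have $\mathbb Ee^{v^\top\eta}\le e^{\|v\|_2^2/2}$ for all $v\in\mathbb R^d$.

The scales $s_i>0$ are known. For an average of $N_i$ independent samples with noise level $\sigma_i$, one has $s_i=\sigma_i/\sqrt{N_i}$. Unless the scales appear explicitly, we take $s_i=1$, so the first class is contained in the second. The theory of TRUST assumes independent Gaussian noise, while its main experiment mixes uniform and Gaussian arms. The first class covers both.

A policy is a probability vector $\pi$, with value $\pi^\top r$. A *rule* is a Borel map $\widehat\pi$ from observations to policies, with no internal randomness. It is *$m$-sparse* if its output always has at most $m$ nonzero entries. A $1$-sparse rule is thus a deterministic choice of one arm.

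### 3.2 Regret against a trust region

For $0\le\varepsilon\le\varepsilon_0:=\sqrt{1-1/d}$, define

$$\mathsf R_m(\varepsilon):=\inf_{\widehat\pi\ m\text{-sparse}}\ \sup_{r,\eta}\Big[\max_{\pi:\ \|\pi-u\|_2\le\varepsilon}\pi^\top r-\mathbb E\,\widehat\pi(\widehat r)^\top r\Big].$$

We write $\mathsf R_m^{\rm ind}$ or $\mathsf R_m^{\rm joint}$ according to the noise class. Both are nonnegative, as $r=0$ shows. The case $m=d$ also covers randomized algorithms, by averaging over their coins.

### 3.3 What can a single arm achieve?

With equal scales, LCB returns the arm with the largest observation. Fix $\gamma\in(0,1)$ and put $b=(1-\gamma)\sqrt{2\log d}$. Let $\lfloor d/\log d\rfloor$ arms have law $\mathcal N(-b,1)$, and let the others always pay zero. LCB selects a Gaussian arm with probability tending to one. Its regret is $(1-o(1))b$, even at $\varepsilon=0$.

A constant loss is unavoidable for every $1$-sparse rule. Let $i$ be its output on the all-zero dataset. Let arm $i$ pay $0$ or $-2$ with equal probability, and let the others pay zero. The regret against $u$ is at least $1/2-1/d$.

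## 4 Pessimism with Impartial Volunteers Out of the Top (PIVOT)

We first choose one of the top $k$ arms for a fixed $k$. We then choose $k$ by pessimism.

### 4.1 Selecting one of the top $k$ arms

Fix $k\in[d]$. For $S\subseteq[d]$, define the walk

$$W_S(n):=d\,|S\cap[n]|-kn,\qquad n=0,\dots,d.$$

If $|S|=k$, then $W_S(0)=W_S(d)=0$, so the smallest minimizer $n_*$ is less than $d$. Set $\phi(S):=n_*+1$. The walk decreases at every index outside $S$, so $\phi(S)\in S$.

**Lemma 4.1.** *If $|T|=k-1$, at most $d/k$ indices $i\notin T$ satisfy $\phi(T\cup\{i\})=i$.*

*Proof.* Let $i_1<\dots<i_q$ be such indices. For $i\notin T$,

$$W_{T\cup\{i\}}(n)=W_T(n)+d\,\mathbf 1\{n\ge i\}.$$

Since $i_{l+1}-1$ minimizes $W_{T\cup\{i_{l+1}\}}$,

$$W_T(i_{l+1}-1)\le W_T(i_l)=W_T(i_l-1)-k.$$

Iterating, and including the step at $i_q$, gives $W_T(i_q)\le W_T(i_1-1)-qk$. Since $i_1-1$ minimizes $W_{T\cup\{i_1\}}$, we also have $W_T(i_1-1)\le W_T(i_q)+d$. Hence $qk\le d$. ∎

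Let $S_k(y)$ index the $k$ largest coordinates of $y$, and define the selector

$$f_k(y):=\phi(S_k(y)).$$

**Lemma 4.2 (Selection bias).** *Let $Y$ have independent coordinates, and let $I=f_k(Y)$. For any Borel sets $E_1,\dots,E_d\subseteq\mathbb R$,*

$$\mathbb P(Y_I\in E_I)\le\Big(1+\frac dk\Big)\max_i\mathbb P(Y_i\in E_i).$$

*Proof.* Let $T_i$ index the $k-1$ largest coordinates other than $Y_i$. Define the shortlist

$$A:=\{i:\phi(T_i\cup\{i\})=i\}.$$

Thus arm $i$ volunteers if it would be selected had it reached the top $k$. The event $\{i\in A\}$ does not involve $Y_i$.

For $i\in S_k(Y)$, we have $T_i\cup\{i\}=S_k(Y)$. Therefore $A\cap S_k(Y)=\{I\}$. For every other $i$, the set $T_i$ equals $S_{k-1}(Y)$. Lemma 4.1 gives $|A|\le1+d/k$. By independence,

$$\mathbb P(Y_I\in E_I)\le\sum_i\mathbb P(i\in A)\,\mathbb P(Y_i\in E_i)\le\mathbb E|A|\,\max_i\mathbb P(Y_i\in E_i).\qquad∎$$

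The lemma requires no moments, continuity, or identical distribution. It holds however the arms are numbered.

### 4.2 Choosing $k$

Set

$$J:=\lceil\sqrt{2\log d}\,\rceil,\qquad k_j:=\lceil de^{-j^2/2}\rceil\quad(0\le j\le J).$$

Then $k_0=d$ and $k_J=1$.

> **Algorithm 1: PIVOT**
>
> **Input:** observations $\widehat r$, scales $s$, and $\delta\in(0,1]$. Put $t=\sqrt{2\log(1/\delta)}$.
>
> 1. For each $j$, form the scores $l_i^j=\widehat r_i-s_i(j+2+t)$.
> 2. For each $j$, compute the candidate $a_j=f_{k_j}(l^j)$.
> 3. Choose $j$ maximizing $l^j_{a_j}$, taking the smallest in a tie.
> 4. Return the arm $\widehat a=a_j$ and the certificate $\widehat L=l^j_{a_j}$.

With linear-time selection, the running time is $O(d\sqrt{\log d})$. The shortlists are used only in the analysis.

## 5 Theoretical guarantees

### 5.1 Main results

**Theorem 5.1 (Main theorem).** *For all $d\ge2$, $m\in[d]$ and $\varepsilon\in[0,\varepsilon_0]$, the following hold.*

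1. *Under independent noise,*
$$B(\varepsilon)-6\le\mathsf R_m^{\rm ind}(\varepsilon)\le B(\varepsilon)+6.$$
2. *Under jointly sub-Gaussian noise,*
$$\max\Big\{B(\varepsilon),\ c\sqrt{\tfrac{\log d}{m}}\Big\}-C\ \le\ \mathsf R_m^{\rm joint}(\varepsilon)\ \le\ B(\varepsilon)+\sqrt{\tfrac{2\log d}{m}}+7.$$

*Each upper bound is attained by a rule that does not depend on $\varepsilon$. In part 1, that rule is PIVOT.*

In part 1, a single arm attains even the optimal leading constant. Part 2 shows that independence is essential. In the larger class, bounded regret against the behavior policy alone requires $m\gtrsim\log d$. Conversely, $m=\lceil\log d\rceil$ recovers the optimal regret at every radius, up to an additive constant.

PIVOT also has a guarantee for each comparator, with arbitrary sample counts. For a policy $\pi$, put $s(\pi)=\sum_i\pi_is_i$ and $\pi_i^s=\pi_is_i/s(\pi)$.

**Theorem 5.2 (A certificate for one arm).** *Under independent noise with scales $s_i$, PIVOT has the following properties.*

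1. *With probability at least $1-\delta$, we have $r_{\widehat a}\ge\widehat L$.*
2. *On every dataset and for every policy $\pi$,*
$$\widehat L\ge\pi^\top\widehat r-s(\pi)\Big(\sqrt{2\,\mathrm{KL}(\pi^s\|u)}+t+5.6\Big).$$
3. *For each fixed $\pi$, with probability at least $1-2\delta$,*
$$\pi^\top r-r_{\widehat a}\le s(\pi)\Big(\sqrt{2\,\mathrm{KL}(\pi^s\|u)}+2t+5.6\Big).$$

For unequal scales, TRUST uses the reference policy $\widehat\mu_i\propto s_i^{-2}$. Its trust region $\mathsf C(\varepsilon)$ consists of the policies with $\sum_i(\pi_i-\widehat\mu_i)^2s_i^2\le\varepsilon^2$.

**Corollary 5.3.** *Let $\bar s=\max_is_i$. For each $\varepsilon\ge0$, with probability at least $1-2\delta$,*

$$\max_{\pi\in\mathsf C(\varepsilon)}\pi^\top r-r_{\widehat a}\le\bar s\,\big(B(\varepsilon/\bar s)+2t+7\big).$$

This has the same dependence on the radius as the explicit bound in Appendix C of Zhang et al. (2024), up to an additive $O(\bar s(1+t))$. The corollary is proved in Appendix C below.

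### 5.2 Proof of Theorem 5.2

**Lemma 5.4.** *Suppose that, for each $j=0,\dots,J$, fewer than $k_j$ coordinates of $z\in\mathbb R^d$ exceed $j$. Then every probability vector $p$ satisfies*

$$p^\top z\le\sqrt{2\,\mathrm{KL}(p\|u)}+3.6.$$

*Proof.* Put $w_i=(z_i-1)_+$. For $x\ge0$, the inequality $w_i>x$ implies $z_i>\lceil x\rceil$. Since $k_j-1\le de^{-j^2/2}$ and no coordinate exceeds $J$,

$$|\{i:w_i>x\}|\le de^{-x^2/2}.$$

Consequently, for $\gamma>0$,

$$\frac1d\sum_ie^{\gamma w_i}\le1+\gamma\int_0^\infty e^{\gamma x-x^2/2}dx\le1+2.6\gamma e^{\gamma^2/2}\le e^{2.6\gamma+\gamma^2/2}.$$

The Donsker–Varadhan inequality gives $p^\top w\le\mathrm{KL}(p\|u)/\gamma+\gamma/2+2.6$. Optimize over $\gamma$ and use $z_i\le w_i+1$. ∎

We now prove the theorem. If $\widehat L>r_{\widehat a}$, then $\eta_{a_j}>s_{a_j}(j+2+t)$ for some $j$. Each score vector $l^j$ has independent coordinates, and $1+d/k_j\le2e^{j^2/2}$. By Lemma 4.2,

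$$\mathbb P(\widehat L>r_{\widehat a})\le\sum_{j\ge0}2e^{j^2/2-(j+2+t)^2/2}\le\frac{2e^{-2}}{1-e^{-2}}\,e^{-t^2/2}\le0.314\,e^{-t^2/2}.\tag{1}$$

This proves the first claim.

For the second, set $z_i=(\widehat r_i-\widehat L)/s_i-2-t$. Then $z_i>j$ exactly when $l_i^j>\widehat L$. Fewer than $k_j$ arms satisfy this, because $a_j\in S_{k_j}(l^j)$ and $l^j_{a_j}\le\widehat L$. Apply Lemma 5.4 with $p=\pi^s$ and multiply by $s(\pi)$.

Finally, $\pi^\top\eta$ has variance proxy $\sum_i\pi_i^2s_i^2\le s(\pi)^2$. Thus $\pi^\top\eta\ge-t\,s(\pi)$ with probability at least $1-\delta$, which gives the third claim. ∎

**The upper bound in Theorem 5.1(1).** With unit scales, $\widehat a$ does not depend on $t$, and the certificate has the form $\widehat L_0-t$. Integrating (1) over $t\ge0$ gives $\mathbb E(\widehat L_0-r_{\widehat a})_+\le0.4$. Taking expectations in the second claim yields

$$\pi^\top r-\mathbb Er_{\widehat a}\le\sqrt{2\,\mathrm{KL}(\pi\|u)}+6.$$

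By Jensen's inequality,

$$\mathrm{KL}(\pi\|u)\le\log(d\|\pi\|_2^2)=\log(1+d\|\pi-u\|_2^2).\tag{2}$$

This proves the upper bound. Appendix B proves the lower bound $B(\varepsilon)-6$ for both noise classes. Appendix A proves the upper bound in part 2.

### 5.3 The lower bound under dependence

It remains to prove $\mathsf R_m^{\rm joint}(0)\ge c\lambda-C$, where $\lambda:=\sqrt{(\log d)/m}$. The claim is trivial for bounded $\lambda$. We may therefore assume that $m\le\log d$ and that $d$ exceeds a sufficiently large universal constant.

**Proposition 5.5.** *Under these assumptions, every $m$-sparse rule has an instance satisfying*

$$\mathbb Ee^{v^\top\eta}\le e^{220^2\|v\|_2^2/2}\quad\text{for all }v,\qquad u^\top r-\mathbb E\,\widehat\pi(\widehat r)^\top r\ge\frac{\lambda}{400}-52.$$

Applying the proposition to the rule $y\mapsto\widehat\pi(y/220)$, and dividing the resulting instance by $220$, gives the required bound.

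We use the following consequence of Gaussian hypercontractivity (Nelson, 1973). If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\theta I$, where $0\le\theta\le1$, then every Borel set $E$ satisfies

$$\mathbb P(G\in E,\ G'\in E)\le\mathbb P(G\in E)^{2/(1+\theta)}.\tag{3}$$

*Proof.* Fix

$$\tau=\frac1{20},\qquad\beta=d^{-1/2},\qquad b=\tau^2\big(\lambda+\sqrt{2\log d}\big).$$

**Step 1: Lower the arms that the rule favors.** For a standard Gaussian vector $G$, let

$$p_i(x)=\mathbb P\big(\widehat\pi_i(x+G)>0\big).$$

These functions are continuous and sum to at most $m$. Consider the map that projects $x+\beta\mathbf 1-p(x)$ onto $[-b,0]^d$. By Brouwer's theorem, it has a fixed point $x$ in this box. At the fixed point,

$$p_i(x)>\beta\ \Rightarrow\ x_i=-b,\qquad p_i(x)<\beta\ \Rightarrow\ x_i=0.$$

Let $H=\{i:p_i(x)>\beta\}$. At most $m/\beta$ coordinates of $x$ are nonzero, so for large $d$,

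$$u^\top x\ge-bm/\sqrt d\ge-1.\tag{4}$$

**Step 2: Lower the other selected arms.** Let $Z_1,\dots,Z_4$ be independent standard Gaussian vectors in $\mathbb R^d$. Define

$$G=\tau(Z_1+Z_2)+\sqrt{1-2\tau^2}\,Z_4,\qquad Y=x+G.$$

Let $F$ be the support of $\widehat\pi(Y)$, and put

$$w_i=(\lambda+|G_i|)\,\mathbf 1\{i\in F\setminus H\}.$$

Both $F$ and $w$ are functions of $G$. Set

$$X_1=Z_1-\tau w,\qquad X_2=Z_2+\tau w,\qquad X_3=Z_3+\tau w.$$

Our instance will be the conditional law of $Y$ given a suitable value of $X_1$. Its mean will be close to

$$r^0:=x+\tau X_1.$$

The vector $N=Z_1-\tau G$ is independent of $G$ and has covariance $(1-\tau^2)I$. We have $r^0=x+\tau^2(G-w)+\tau N$. On $F\setminus H$, use $x_i\le0$ and $G_i-w_i\le-\lambda$. On $F\cap H$, use $x_i=-b$. These give

$$\widehat\pi(Y)^\top r^0\le-\tau^2\lambda+\rho,\tag{5}$$

where

$$\rho:=\tau^2\Big(\max_iG_i-\sqrt{2\log d}\Big)_++\tau\,|\widehat\pi(Y)^\top N|.$$

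A Gaussian union bound and the independence of $N$ give $\mathbb E\rho\le2\tau^2+\tau\le1$.

**Step 3: The vector $X=(X_1,X_2,X_3)$ is nearly Gaussian.** Let $\mathbb P_0$ be the standard Gaussian law on $\mathbb R^{3d}$, and let $D$ be the density of $X$ relative to it. Put

$$S=\frac{Z_1+Z_2}{\sqrt2},\qquad T=\Big(\frac{Z_2-Z_1}{\sqrt2},\,Z_3\Big).$$

An orthogonal change of coordinates sends $X$ to $\big(S,\ T+(\sqrt2\tau w,\tau w)\big)$. The vector $T$ is standard Gaussian and independent of $(S,G)$. Given $S$, the second block is therefore a Gaussian location mixture.

The likelihood ratios of Gaussian shifts by $h$ and $h'$ have inner product $e^{h^\top h'}$. Hence

$$\mathbb E_0D^2=\mathbb E\exp(3\tau^2w^\top w').\tag{6}$$

Here $G'$ is a conditionally independent copy of $G$ given $S$, and $F',w'$ are computed from $G'$. The cross-covariance of $G$ and $G'$ is $\theta I$ with $\theta=2\tau^2$.

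The exponent in (6) vanishes unless $F$ and $F'$ share an arm outside $H$. By (3),

$$\mathbb P(w^\top w'\ne0)\le\sum_{i\notin H}p_i(x)^{3/2}\le m\sqrt\beta=md^{-1/4}.\tag{7}$$

To bound the exponent on this event, put $U=G-\theta G'$ and $U'=G'-\theta G$. Then $U$ is independent of $G'$, and $U'$ is independent of $G$. Both have covariance $(1-\theta^2)I$. Moreover,

$$G_i^2+G_i'^2\le\frac{U_i^2+U_i'^2}{(1-\theta)^2}\le2(U_i^2+U_i'^2).$$

It follows that

$$w^\top w'\le\sum_{i\in F\cap F'}(2\lambda^2+G_i^2+G_i'^2)\le2\log d+2\sum_{i\in F'}U_i^2+2\sum_{i\in F}U_i'^2.$$

In each of the last two sums, the index set has size at most $m$ and is independent of the Gaussian vector being summed. By Cauchy–Schwarz and $m\le\log d$,

$$\mathbb Ee^{6\tau^2w^\top w'}\le d^{12\tau^2}(1-48\tau^2)^{-m/2}\le d^{12\tau^2}e^{48\tau^2m}\le d^{3/20}.\tag{8}$$

Combining (6)–(8) with Cauchy–Schwarz once more,

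$$\chi^2:=\mathbb E_0(D-1)^2\le\big(md^{-1/4}d^{3/20}\big)^{1/2}\le d^{-1/20}\sqrt{\log d}.\tag{9}$$

**Step 4: Fix the instance.** Call $z\in\mathbb R^d$ *good* if

$$\mathbb E_0[(D-1)^2\mid X_1=z]\le\frac19\qquad\text{and}\qquad|u^\top z|\le1.$$

Under $\mathbb P_0$, the probability that $X_1$ is not good is at most $9\chi^2+1/d$. Under its actual law, Cauchy–Schwarz bounds this probability by

$$\sqrt{(1+\chi^2)(9\chi^2+1/d)},$$

which is at most $1/4$ for large $d$, by (9). Also, $\mathbb E[\rho\mid X_1]\le2$ with probability at least $1/2$. Thus, with positive probability, $X_1$ takes a good value satisfying this last bound.

For good $z$, the conditional density of $(X_2,X_3)$ relative to the standard Gaussian is $D(z,\cdot)/\mathbb E_0[D\mid X_1=z]$. Its $L^2$ norm is at most $(4/3)/(2/3)=2$.

Now let

$$\xi:=Y-r^0=K+\tau^2w,\qquad K:=G-\tau Z_1,$$

and let $\mathcal F=\sigma(Z_1,K)$. Both $w$ and $X_1$ are $\mathcal F$-measurable. Gaussian conditioning gives

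$$\mathbb E[Z_2\mid\mathcal F]=\frac{\tau K}{1-\tau^2},\qquad\mathbb E[Z_3\mid\mathcal F]=0.$$

With $\alpha=(1-\tau^2)/\tau$ and $\alpha'=\tau-\alpha$, we therefore have

$$\xi=\mathbb E[\alpha X_2+\alpha'X_3\mid\mathcal F].$$

Both coefficients have absolute value at most $20$. Jensen's inequality, followed by Cauchy–Schwarz with the conditional density, gives

$$\mathbb E[e^{v^\top\xi}\mid X_1=z]\le\mathbb E[e^{v^\top(\alpha X_2+\alpha'X_3)}\mid X_1=z]\le2e^{800\|v\|_2^2}.\tag{10}$$

For almost every good $z$, this holds for all rational $v$, and hence for all $v$ by Fatou's lemma. Fix such a $z$ with $\mathbb E[\rho\mid X_1=z]\le2$. All remaining expectations are conditional on $X_1=z$.

**Step 5: Center the noise.** Put $\nu=\mathbb E\xi$. Jensen's inequality and (10), with $v=\nu/1600$, give $\|\nu\|_2^2\le3200\log2<48^2$. Our instance is

$$\widehat r=Y,\qquad r=r^0+\nu,\qquad\eta=\xi-\nu.$$

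Let $\xi'$ be an independent copy of $\xi$, and write $y=800\|v\|_2^2$. By symmetrization and (10),

$$\mathbb Ee^{v^\top\eta}\le M(v):=\mathbb E\cosh\big(v^\top(\xi-\xi')\big)\le4e^{2y}.$$

For $y\ge1$, this is at most $e^{4y}$. For $0<y<1$, the power series of $\cosh$ gives

$$M(v)-1\le y\big(M(v/\sqrt y)-1\big)\le30y.$$

In both cases, $\mathbb Ee^{v^\top\eta}\le e^{30y}\le e^{220^2\|v\|_2^2/2}$.

Finally, (4) and the goodness of $z$ give $u^\top r^0\ge-2$. Inequality (5) gives $\mathbb E\,\widehat\pi(Y)^\top r^0\le-\tau^2\lambda+2$. Since $\|u-\widehat\pi(Y)\|_2\le1$, adding $\nu$ changes the regret by at most $48$. The regret is therefore at least $\lambda/400-52$. ∎

A learner that returns one arm using $n$ fair bits has the same expected value as a $2^n$-sparse rule. Under jointly sub-Gaussian noise, it consequently needs $\log_2\log d-O(1)$ bits to stay within a constant of the behavior policy.

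## 6 A data-starved example

Consider the instance of Zhang et al. (2024). Of $10{,}000$ arms, half are uniform on $[0.5,1.5]$ and half have law $\mathcal N(0,1/4)$. They report values of $0$ for LCB and $0.92$ for TRUST, against an optimum of $1$.

The number of good arms paying at least $1.38$ is binomial with mean $600$. By Chernoff's bound, it is below $500$ with probability at most $e^{-25/3}$. A given bad arm pays at least $1.38$ with probability less than $0.003$. Apply Lemma 4.2 with $E_i=[1.38,\infty)$ for bad arms and $E_i=\emptyset$ for good arms. This gives

$$\mathbb P\big(f_{500}(\widehat r)\text{ is bad}\big)\le21\cdot0.003+e^{-25/3}<0.07.$$

Thus a deterministic rule has expected value above $0.93$, for every numbering of the arms. Here $k=500$ was chosen by hand. The constants of Theorem 5.2 are too large to give a useful certificate on this instance.

## 7 Conclusion

With independent noise, the other arms' observations can replace the learner's coins. One deterministically chosen arm then attains the minimax regret against every trust region, up to an additive constant. With a general sub-Gaussian noise vector, attaining it at every radius requires mixing on the order of $\log d$ arms.

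We have not optimized the constants in the latter result, and the separation it proves appears only for very large $d$. We leave open its sharp constant and the intermediate case of noise that is conditionally sub-Gaussian in a known order.

## References

- Aggarwal, G., Fiat, A., Goldberg, A. V., Hartline, J. D., Immorlica, N., and Sudan, M. Derandomization of auctions. *Games and Economic Behavior*, 2011.
- Andrews, I., Kitagawa, T., and McCloskey, A. Inference on winners. *Quarterly Journal of Economics*, 2024.
- Bakshi, S., Gao, L., Gao, Z., and Panigrahi, S. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.
- Ben-Zwi, O., Newman, I., and Wolfovitz, G. Hats, auctions and derandomization. *Random Structures and Algorithms*, 2015.
- Berend, D. and Kontorovich, A. On the concentration of the missing mass. *Electronic Communications in Probability*, 2013.
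- Blanchard, G. and Fleuret, F. Occam's hammer: a link between randomized learning and multiple testing FDR control. arXiv:math/0608713, 2006.
- Dvoretzky, A. and Motzkin, T. A problem of arrangements. *Duke Mathematical Journal*, 1947.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.
- Greene, C. and Kleitman, D. J. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory A*, 1976.
- Holzman, R. and Moulin, H. Impartial nominations for a prize. *Econometrica*, 2013.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Ji, K., Di, Q., Zhao, H., Zhao, Q., and Gu, Q. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- Kearns, M. and Saul, L. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
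- McAllester, D. PAC-Bayesian stochastic model selection. *Machine Learning*, 2003.
- Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 1973.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*, 2021.
- Xiao, C., et al. On the optimality of batch policy optimization algorithms. *ICML*, 2021.
- Zhang, R., Zhai, Y., and Zanette, A. Is offline decision making possible with only few samples? Reliable decisions in data-starved bandits via trust region enhancement. arXiv:2402.15703, 2024.
- Zrnic, T. and Fithian, W. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

## A Sparse mixtures under dependence

We prove the upper bound in Theorem 5.1(2). For each $j=0,\dots,J$, let

$$m_j=\min\{m,k_j\},\qquad n_j=\lfloor k_j/m_j\rfloor\ge k_j/(2m_j).$$

Fix a partition of $[d]$ into $n_j$ blocks, each of size at most $\lceil d/n_j\rceil\le4m_je^{j^2/2}$. Let $\mathcal A_j$ be the family of $m_j$-subsets that lie within one block.

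Either $m_j=m$ or $n_j=1$, so $n_j\le d^{m_j/m}$. The inequality $\binom nk\le(en/k)^k$ gives

$$|\mathcal A_j|\le\big(4e\,d^{1/m}e^{j^2/2}\big)^{m_j}.$$

Since $k_j\ge n_jm_j$, the set $S_{k_j}(\widehat r)$ contains a member of $\mathcal A_j$. Let $\pi_j$ be uniform on the lexicographically first such member. Put $b=3+\sqrt{2(\log d)/m}$, and return a policy $\widehat\pi=\pi_j$ attaining

$$\widehat L:=\max_j\,(\pi_j^\top\widehat r-j-b).$$

The average noise on a fixed $m_j$-set has variance proxy $1/m_j$. For $t\ge0$,

$$\frac{(j+b+t)^2}{2}\ge\frac{j^2}{2}+3j+\frac92+\frac{\log d}{m}+\frac{t^2}{2}.$$

A union bound over all the families therefore gives

$$\mathbb P(\widehat L-\widehat\pi^\top r>t)\le\sum_{j}\big(4e^{-7/2-3j-t^2/2}\big)^{m_j}\le0.13\,e^{-t^2/2}.$$

Thus $\mathbb E(\widehat L-\widehat\pi^\top r)_+\le0.2$.

The number $\pi_j^\top\widehat r$ is at least the $k_j$-th largest observation. Lemma 5.4 therefore applies to $z_i=\widehat r_i-\widehat L-b$. For every policy $\pi$,

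$$\pi^\top\widehat r\le\widehat L+b+\sqrt{2\,\mathrm{KL}(\pi\|u)}+3.6.$$

Take expectations and use (2). ∎

## B A lower bound for all rules

We show that $\mathsf R_d^{\rm ind}(\varepsilon)\ge B(\varepsilon)-6$. Put

$$k=\Big\lceil\frac d{1+d\varepsilon^2}\Big\rceil,\qquad h=\sqrt{2\log(d/k)}.$$

Every policy that is uniform on $k$ arms lies in the trust region. Also $k\le2d/(1+d\varepsilon^2)$, so $h\ge B(\varepsilon)-\sqrt{2\log2}$. If $h<4$, the claim follows from nonnegativity.

Assume $h\ge4$, and set $q=hk/d=he^{-h^2/2}\le1/h$. Choose a uniformly random set of $k$ good arms, each paying $h-1$ surely. Every other arm independently pays $h-1$ with probability $q$ and zero otherwise.

The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) states that a centered Bernoulli variable with parameter $q<1/2$ has variance proxy

$$\frac{1-2q}{2\log((1-q)/q)}.$$

Our instance has variance proxy at most one, because

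$$(h-1)^2\le h^2-2\log(2h)=2\log\frac1{2q}\le2\log\frac{1-q}{q}.$$

The number of arms paying $h-1$ is $k+N$, where $N\sim\mathrm{Bin}(d-k,q)$. Given the data, the good set is uniform among the $k$-subsets of those arms. Hence any rule puts expected mass at most

$$\mathbb E\frac{k}{k+N}\le k\,\mathbb E\frac1{1+N}\le\frac{k}{(d-k+1)q}\le\frac2h$$

on good arms. The gap between good and bad means is $(h-1)(1-q)$. For some choice of the good set, the regret is therefore at least

$$(h-1)(1-1/h)(1-2/h)\ge h-4\ge B(\varepsilon)-6.\qquad∎$$

## C Proof of Corollary 5.3

Let $\pi=\widehat\mu+\Delta$ maximize the true value over $\mathsf C(\varepsilon)$. Since $\widehat\mu_is_i^2$ is constant in $i$ and $\sum_i\Delta_i=0$,

$$\sum_i\pi_i^2s_i^2=\sum_i\Delta_i^2s_i^2+\Big(\sum_is_i^{-2}\Big)^{-1}\le\varepsilon^2+\frac{\bar s^2}{d}.$$

Put $\kappa=s(\pi)/\bar s\in(0,1]$. Applying (2) to $\pi^s$ gives

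$$2\,\mathrm{KL}(\pi^s\|u)\le B(\varepsilon/\bar s)^2+4\log(1/\kappa).$$

Since $2\kappa\sqrt{\log(1/\kappa)}\le1$, we obtain

$$s(\pi)\sqrt{2\,\mathrm{KL}(\pi^s\|u)}\le\bar s\,\big(B(\varepsilon/\bar s)+1\big).$$

The corollary follows from the third claim of Theorem 5.2. ∎
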